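# Statistical Optimality of Adversarially Trained Flow-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently expressive flow-based generative model, trained by maximum likelihood, memorizes its training set. Adversarial training was introduced for these models as a defense against attacks. We ask how well it estimates the data density when the flow has no other constraint. For densities of bounded variation that are bounded above and below on $[0,1]^d$, we give matching bounds on the worst-case squared Hellinger risk for every sample size $N$ and attack radius $\epsilon\le 1/4$. The risk is of order $\epsilon$ plus a term that decays in $m=N\epsilon^d$: like $m^{-2}$ for $d=1$, $\exp(-\Theta(m^{2/3}))$ for $d=2$, and $\exp(-\Theta(m))$ for $d\ge3$. With the best radius, adversarial training is minimax optimal, including logarithmic factors, in every dimension except two. In dimension two it loses a factor of order exactly $(\log N)^{1/4}$. Training on randomly perturbed samples is polynomially worse in every dimension, whatever the noise.

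## 1 Introduction

Flow-based generative models provide exact likelihoods, and are trained by maximizing them. The objective alone does not make them generalize: a flow can drive its training negative log-likelihood (NLL) to $-\infty$ by placing spikes on the samples. The usual remedies are to restrict the architecture or to add noise to the data.

Pope, Balaji and Feizi (2019) showed that small adversarial perturbations damage the likelihood scores of GLOW and RealNVP far more than uniform noise of the same size. They used adversarial training as a defense and found that it lowers the likelihood of clean data. Their analysis of this cost concerns Gaussian models with infinitely many samples.

With finitely many samples, adversarial training has a second effect. The adversary can step off a spike, so spikes no longer help and the training loss is bounded below. This suggests the question we study. *Does adversarial training by itself make an unconstrained flow a good density estimator, and is it better than adding noise?*

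First, we show that training selects the density of largest entropy that can be obtained by moving the mass of each sample a distance at most $\epsilon$. Next, we determine the risk of this density. Noise averages the sampling fluctuations, whereas the adversary cancels them by moving mass to wherever the model is lowest. The error that remains is governed by the theory of minimax matchings. Finally, we compare the risk with the best possible one and with that of noise augmentation (Table 1).

| Dimension | Best estimator | Adversarial training | Best noise augmentation |
|---|---|---|---|
| $d=1$ | $N^{-2/3}$ | $N^{-2/3}$ | $N^{-1/2}$ |
| $d=2$ | $(\log N)^{1/2}N^{-1/2}$ | $(\log N)^{3/4}N^{-1/2}$ | $N^{-1/3}$ |
| $d\ge3$ | $(\log N/N)^{1/d}$ | $(\log N/N)^{1/d}$ | $N^{-1/(d+1)}$ |

*Table 1: Worst-case squared Hellinger risk after optimal tuning. Every entry is both an upper and a lower bound, up to constants.*

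Our contributions are:

- We give matching risk bounds for adversarial training as a function of the radius. The upper bound applies to any model with nearly minimal training loss and contains no measure of model complexity.
- We show that adversarial training attains the minimax rate if and only if $d\ne2$.
- We show that no noise augmentation attains it, even if the noise depends on the location of the sample.

## 2 Background

### 2.1 Flow-based generative models

By a *flow* we mean the density of the image of a standard Gaussian vector under a smooth diffeomorphism of $\mathbb R^d$.

The data $X_1,\dots,X_N$ are independent, with law $P$, density $p$ and empirical measure $P_N$. Let $\Omega=[0,1]^d$, and fix $\lambda>1$ and $V>0$. The class $\mathcal P$ consists of the densities that vanish outside $\Omega$ and satisfy
$$1/\lambda\le p\le\lambda \ \text{ on }\Omega,\qquad \mathrm{TV}(p)\le V.$$
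Here $\mathrm{TV}(p)$ is the total mass of the distributional gradient of $p$ in the interior of $\Omega$. The class allows jumps, and contains the uniform density $u$.

We write $h(r)=-\int r\log r$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The risk of an estimator $q$ is
$$R(q)=\sup_{p\in\mathcal P}\mathbb E\,H^2(p,q).$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\lambda,V$. They may change from line to line.

### 2.2 Adversarial training and noise augmentation

Distances are measured in the $\ell_\infty$ norm, as in the experiments of Pope et al. Let $B_i=\{y:\|y-X_i\|\le\epsilon\}$. The adversarial training loss of a density $q$ is
$$L_N(q)=\frac1N\sum_{i=1}^N\operatorname*{ess\,sup}_{y\in B_i}\,\big(-\log q(y)\big).$$
For a flow, the essential supremum is a maximum.

We write $W_\infty(\mu,\mu')\le\epsilon$ if $\mu$ and $\mu'$ have a coupling that moves no mass farther than $\epsilon$. A density $r$ is *reachable* if $W_\infty(r,P_N)\le\epsilon$. Equivalently, $r=\frac1N\sum_i r_i$, where each $r_i$ is a probability density on $B_i$.

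*Noise augmentation* replaces the worst point of $B_i$ by a random point with density $\nu(X_i,\cdot)$. The kernel $\nu$ is chosen before seeing the data and may depend on $N$. Maximum likelihood on the augmented data returns
$$q_\nu=\frac1N\sum_i\nu(X_i,\cdot).$$

### 2.3 Generalization of robust likelihood models

Adversarial training is known to be robust optimization over a $W_\infty$ ball; see, for example, Weigand et al. (2024). When such a ball contains the true law, the robust training loss bounds the test loss (Mohajerin Esfahani and Kuhn, 2018). Nguyen et al. (2022) study Wasserstein-robust maximum likelihood for Gaussian models. Our Theorem 3.1 is an instance of the duality between minimax log loss and maximum entropy (Topsøe, 1979; Grünwald and Dawid, 2004). For classifiers, Bungert et al. (2023) identify adversarial training with a nonlocal total variation penalty, which suggests the class $\mathcal P$. In one dimension, a related estimator is the taut string of Davies and Kovac (2004). We know of no earlier risk bounds for adversarially trained, unconstrained likelihood models.

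For regression under bounded variation with $d\ge2$, the rate $N^{-1/d}$ is known up to logarithms (Hütter and Rigollet, 2016; Sadhanala et al., 2016; del Álamo et al., 2021; Hu et al., 2022). For densities with $d\ge3$, Goldenshluger and Lepski (2014) obtain squared $L^2$ risk between $N^{-1/d}$ and $N^{-1/d}\log N$ on a Nikol'skii class containing $\mathcal P$. Our bounds on $\mathcal P$ have no logarithmic gap. The lower bounds of Section 4 adapt established ideas, namely sparse alternatives and the suboptimality of linear estimators (Donoho et al., 1996; Lepski, 2015).

Our main probabilistic tools are the matching theorems of Leighton and Shor (1989), Shor and Yukich (1991), and García Trillos and Slepčev (2015). They determine when $p$ itself is reachable. To find the whole risk curve, we must also treat the smaller radii at which it is not.

## 3 Adversarial training of unconstrained flows

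### 3.1 The trained model

**Theorem 3.1.** *For every sample and every $\epsilon>0$, there is a reachable density $\hat q$ with $L_N(\hat q)=h(\hat q)$. Every density $q$ and every reachable $r$ satisfy*
$$\mathrm{KL}(r\|q)\le L_N(q)-h(r).\tag{1}$$
*Hence $\hat q$ is the unique minimizer of $L_N$ and has the largest entropy among reachable densities. Moreover,*
$$\mathrm{KL}(\hat q\|q)\le\mathrm{gap}(q):=L_N(q)-L_N(\hat q),$$
*and there are flows with arbitrarily small gap.*

The theorems are proved in the appendix. Theorem 3.1 shows that every sequence of flows approaching the optimal training loss converges to $\hat q$. For a fixed architecture, the gap accounts for both approximation and optimization error.

#### 3.1.1 Special case: two samples

If $N=2$, splitting the overlap $B_1\cap B_2$ evenly shows that the uniform density on $B_1\cup B_2$ is reachable. It has maximal entropy, so it equals $\hat q$. Uniform noise of the same radius gives a density twice as high on the overlap as elsewhere. Thus the accidental closeness of two samples creates a bump under noise augmentation, and none under adversarial training.

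### 3.2 Trade-off between radius and accuracy

Define
$$v_d(m)=\begin{cases}(1+m)^{-2},&d=1,\\ \exp(-m^{2/3}),&d=2,\\ \exp(-m),&d\ge3,\end{cases}\qquad \epsilon_N=\begin{cases}N^{-2/3},&d=1,\\ (\log N)^{3/4}N^{-1/2},&d=2,\\ (\log N/N)^{1/d},&d\ge3.\end{cases}$$

**Theorem 3.2.** *Let $N\ge1$, $0<\epsilon\le1/4$ and $m=N\epsilon^d$. Then*
$$c\,\big(\epsilon+v_d(Cm)\big)\le R(\hat q)\le C\,\big(\epsilon+v_d(cm)\big).$$
*The lower bound already holds for uniform data. For every $p\in\mathcal P$ and every data-dependent density $q$,*
$$\mathbb E\,H^2(p,q)\le2\,\mathbb E\,\mathrm{gap}(q)+C\big(\epsilon+v_d(cm)\big).$$

For comparison, a histogram with bin width $\epsilon$ has variance of order $1/m$. In dimension three and higher, adversarial training replaces this by an exponentially small term while keeping the same order of bias.

**Corollary 3.2.1.** *For radii $\epsilon\le1/4$, we have $R(\hat q)\to0$ if and only if $\epsilon\to0$ and $N\epsilon^d\to\infty$. For large $N$,*
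$$\inf_{0<\epsilon\le1/4}R(\hat q)\asymp\epsilon_N,$$
*and this order is attained at $\epsilon=A\epsilon_N$ for a sufficiently large constant $A$.*

**Proof.** The first claim and the case $d=1$ are immediate. For $d\ge2$ and $\epsilon=A\epsilon_N$, each of $v_d(cm)$ and $v_d(Cm)$ has the form $N^{-\gamma}$, with $\gamma$ proportional to a positive power of $A$. Large $A$ gives $\gamma\ge1$ in the upper bound. All sufficiently small $A$ give $\gamma\le1/(2d)$ in the lower bound. ∎

### 3.3 Test likelihood

The quantity $\mathrm{KL}(p\|q)$ is the test NLL of $q$ minus the best possible test NLL. For $d\geq 2$ it obeys the same rate.

**Theorem 3.3.** *Let $d\ge2$. There is a constant $A$ such that, if $N\ge2$, $A\epsilon_N\le\epsilon\le1/4$ and $p\in\mathcal P$, then with probability at least $1-CN^{-2}$,*
$$\mathrm{KL}(p\|q)\le\mathrm{gap}(q)+C\epsilon\quad\text{simultaneously for all densities }q.$$

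## 4 Comparison with other estimators

### 4.1 Arbitrary estimators

**Theorem 4.1.** *For large $N$, the infimum of $R(q)$ over all estimators is of order $N^{-2/3}$ if $d=1$, and of order $(\log N/N)^{1/d}$ if $d\ge2$.*

Together with Corollary 3.2.1, this shows that adversarial training is minimax optimal for $d\ne2$. For $d=2$, its best radius loses a factor of order $(\log N)^{1/4}$.

### 4.2 Random perturbations

**Theorem 4.2.** *For every $d\ge1$, $\ \inf_\nu R(q_\nu)\asymp N^{-1/(d+1)}$.*

**Remark.** Pope et al. also propose *hybrid* training, which averages $L_N$ with the clean training NLL. This objective does not regularize an unconstrained flow. Take any smooth positive density $q_0$ and move a fraction $\tau$ of its mass into smooth spikes of height at least $e^{1/\tau}$ at the samples. The adversarial term increases by at most $-\log(1-\tau)$. As $\tau\to0$, the hybrid loss tends to $-\infty$ while the model tends in $L^1$ to the arbitrary density $q_0$.

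## 5 Conclusion

Adversarial training alone makes an unconstrained flow a consistent density estimator. On the bounded variation class $\mathcal P$, it is minimax optimal outside dimension two and polynomially better than every noise augmentation.

These results are for fixed dimension. The condition $N\epsilon^d\gg1$ is out of reach for images, where generalization must also come from the architecture. We do not claim optimality on smoother classes, and we do not address whether gradient methods achieve a small gap.

## 6 Appendix

### 6.1 Results used in the proofs

Below, $\mu_n$ is the empirical measure of $n$ independent samples from $\mu$.

**(F1)** (García Trillos and Slepčev, 2015, Theorem 1.1 and Section 2.) Let $d\ge2$, $n\ge2$, and let $\mu$ have a density between $1/\Lambda$ and $\Lambda$ on $\Omega$. Then $W_\infty(\mu_n,\mu)\le C\epsilon_n$ with probability at least $1-Cn^{-2}$, where $C$ depends only on $d$ and $\Lambda$.

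**(F2)** (Leighton and Shor, 1989.) Let $\mu$ be uniform on $[0,1]^2$ and let $n$ be a sufficiently large perfect square. Then $W_\infty(\mu_n,\mu)\ge c(\log n)^{3/4}n^{-1/2}$ with probability at least $1/2$. Their statement concerns matching to a grid, which is within $n^{-1/2}$ of $\mu$.

**(F3)** (Massart, 1990.) For $d=1$, the distribution functions of $\mu_n$ and $\mu$ differ somewhere by more than $x$ with probability at most $2e^{-2nx^2}$.

**(F4)** (Cohen et al., 1999.) A function $f$ of bounded variation on the unit square is within $Ck^{-1/2}\mathrm{TV}(f)$ in $L^2$ of a linear combination of the constant function and $k$ Haar wavelets.

**(F5)** (Birgé, 1983.) If $M$ Hellinger balls of radius $\delta$ cover a class of densities, some estimator has squared Hellinger risk at most $C(\delta^2+\log(2M)/N)$ on that class.

We also use the standard inequalities
$$\tfrac14\|q-p\|_1^2\le H^2(p,q)\le\mathrm{KL}(q\|p)\le\int(q-p)^2/p.\tag{2}$$
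Finally, let $W$ be a sum of independent centered variables, each bounded by $2$, with total variance $\sigma^2$. Then $\mathbb EW^4\le3\sigma^4+4\sigma^2$, so Hölder's inequality gives
$$\mathbb E|W|\ge\sigma\,(3+4/\sigma^2)^{-1/2}.\tag{3}$$

### 6.2 Proof of Theorem 3.1

If $r=\frac1N\sum r_i$ is reachable and $h(r)$ is finite, then
$$L_N(q)\ge\frac1N\sum_i\int r_i\,(-\log q)=h(r)+\mathrm{KL}(r\|q).$$
This proves (1), which is trivial if $h(r)=-\infty$.

Up to null sets, the cubes $B_i$ cut their union into finitely many cells of positive volume. Maximize $h(\frac1N\sum r_i)$ over the compact set of tuples in which each $r_i$ is a density on $B_i$ that is constant on cells. Call the resulting mixture $\hat q$, and put $a_i=\operatorname{ess\,inf}_{B_i}\hat q$. Then
$$\hat q=a_i\quad\text{wherever }r_i>0.\tag{4}$$
Otherwise, moving a little of the mass of $r_i$ to a cell of $B_i$ where $\hat q$ is smaller would increase the entropy. By (4), $a_i>0$ and
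$$L_N(\hat q)=-\frac1N\sum_i\log a_i=h(\hat q).$$
Taking $r=\hat q$ in (1) gives the gap inequality and uniqueness. Taking $q=\hat q$ gives maximality of the entropy.

To construct flows, note that $g=\max_i a_i1_{B_i}\le\hat q$ almost everywhere. Enlarge each $B_i$ by $\tau$ in this formula, mollify at scale $\tau$, and add $\tau$ times the Gaussian density. The result is a smooth positive function $g_\tau\ge g$ with $\int g_\tau\to\int g\le1$. Its normalization has gap at most $\log\int g_\tau$, so the gap tends to zero. Its marginals are smooth and positive, so the Knothe–Rosenblatt map from the Gaussian to it is a smooth diffeomorphism. ∎

### 6.3 Proof of the upper bounds in Theorem 3.2

The first lemma reduces the problem to finding one reachable density close to $p$. That density may depend on $p$.

**Lemma 6.1.** *Let $p\in\mathcal P$ and $\epsilon\le1/4$. There is an average $T$ of $N$ i.i.d. variables in $[0,2\log\lambda]$, with $\mathbb ET\le C\epsilon$, such that almost surely*
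$$\mathrm{KL}(r\|q)\le\mathrm{gap}(q)+C\epsilon+C\|r-p\|_2^2+T$$
*for all densities $q$ and all reachable $r$ supported in $\Omega$.*

**Proof.** Tile $\mathbb R^d$ by half-open grid cubes of side $s=1/\lfloor1/\epsilon\rfloor\in[\epsilon,2\epsilon]$. Let $\bar p$ be the average of $p$ on each cube. On each cube, let $g$ be the maximum of $\bar p$ over that cube and all cubes touching it. Then
$$g(x)\ge\bar p(y)\quad\text{whenever }\|x-y\|\le\epsilon.\tag{5}$$

The total variation of $p$ on $\mathbb R^d$ is at most $V+2d\lambda$, so $\|p(\cdot+z)-p\|_1\le C\|z\|$. Averaging over $\|z\|\le s$ gives
$$\|p-\bar p\|_2^2\le\lambda\|p-\bar p\|_1\le Cs.\tag{6}$$
The same translation bound gives
$$Z:=\int g\le1+\sum_{k\in\{-1,0,1\}^d}\|\bar p(\cdot+sk)-\bar p\|_1\le1+C\epsilon.$$

Using (5) in both directions, we obtain
$$L_N(\hat q)\le L_N(g/Z)\le\log Z-\int\log\bar p\,dP_N,$$
$$-h(r)=\mathrm{KL}(r\|\bar p)+\int r\log\bar p\le\mathrm{KL}(r\|\bar p)+\int\log g\,dP_N.$$
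Set $T=\int\log(g/\bar p)\,dP_N$. By (1),
$$\mathrm{KL}(r\|q)\le\mathrm{gap}(q)+\log Z+\mathrm{KL}(r\|\bar p)+T.$$
By (2) and (6), $\mathrm{KL}(r\|\bar p)\le C\|r-p\|_2^2+C\epsilon$. Since $g/\bar p$ is constant on cubes, Jensen's inequality gives $\mathbb ET=\int_\Omega\bar p\log(g/\bar p)\le\log Z$. ∎

We construct $r$ by reweighting $p$ on cells, as García Trillos and Slepčev do. Here the cells are chosen by a stopping rule.

**Lemma 6.2.** *If $p\in\mathcal P$ and $m\ge1$, there is a random reachable density $r$ supported in $\Omega$ with*
$$\mathbb E\|r-p\|_2^2\le C\big(v_d(cm)+1/N\big).$$

**Proof.** Call a dyadic cube $Q\subset\Omega$ *good* if it contains no samples or if
$$W_\infty\big(P_N(\cdot\mid Q),P(\cdot\mid Q)\big)\le\epsilon.$$
Every cube of side at most $\epsilon$ is good.

Let $c_0=1$ if $d=1$, and let $c_0$ be a small constant otherwise. Let $K$ be the largest number of the form $N2^{-dl}$, with $l\ge0$ an integer, that is at most $1/v_d(c_0m)$. Then
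$$K\ge2^{-d},\qquad 1/K\le2^dv_d(c_0m)+1/N.$$
Start from the dyadic cubes of volume $K/N$, which we call level $0$. Split each bad cube into its $2^d$ children, and repeat until all cubes are good. On each final cube $Q$, set
$$r=\frac{P_N(Q)}{P(Q)}\,p.$$
This density is reachable. On a final cube,
$$\int_Q(r-p)^2\le\lambda Y_Q,\qquad Y_Q:=\frac{(P_N(Q)-P(Q))^2}{P(Q)}.$$

A cube created by splitting has side greater than $\epsilon/2$. Hence every cube that can be visited has $N|Q|\ge2^{-d}$, and the binomial fourth moment gives
$$\mathbb EY_Q^2\le N^{-2}\Big(3+\frac1{NP(Q)}\Big)\le CN^{-2}.$$
Let $\pi_j$ be the largest probability that a given level-$j$ cube is visited. There are $2^{dj}N/K$ cubes at that level. By Cauchy–Schwarz,
$$\mathbb E\|r-p\|_2^2\le\frac CK\sum_{j\ge0:\ 2^{dj}\le2^dK}2^{dj}\sqrt{\pi_j}.\tag{7}$$
It remains to bound the sum by a constant.

*Case $d\ge2$.* We claim that a level-$0$ cube $Q$ is bad with probability at most $CK^{-2}$. We may assume that $K$ exceeds a large constant. The number $n$ of samples in $Q$ lies in $[K/(2\lambda),2\lambda K]$, except with probability $2e^{-cK}$.

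Condition on such an $n$, rescale $Q$ to $\Omega$, and apply (F1) with $\Lambda=\lambda^2$. Except with probability $CK^{-2}$, the distance in the definition of goodness is at most
$$C(K/N)^{1/d}\epsilon_n\le C(\log K)^\theta N^{-1/d},$$
where $\theta=3/4$ for $d=2$ and $\theta=1/d$ otherwise. The choice of $K$ gives $(\log K)^\theta\le(c_0m)^{1/d}$. So the distance is at most $Cc_0^{1/d}\epsilon$, which is at most $\epsilon$ for small $c_0$. This proves the claim.

A deeper cube is visited only if its level-$0$ ancestor is bad. Thus $\pi_j\le CK^{-2}$ for all $j\ge1$, and the sum in (7) is bounded.

*Case $d=1$.* On an interval $Q$ of length $\ell>\epsilon$, the conditional density is at least $1/(\lambda^2\ell)$. Use the quantile coupling and (F3). Given $n$ samples in $Q$, the interval is bad with probability at most $2e^{-\beta n}$, where $\beta=2\epsilon^2/(\lambda^4\ell^2)\le2$. Averaging over the binomial variable $n$ gives
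$$\Pr(Q\text{ is bad})\le2\exp\big(-NP(Q)(1-e^{-\beta})\big)\le2\exp\big(-cm^2/(N\ell)\big).$$
The parent of a level-$j$ interval has $N\ell=2^{1-j}K\le2^{3-j}m^2$. Hence $\pi_j\le2\exp(-c2^j)$ for $j\ge1$, and the sum is again bounded. ∎

For $m\ge1$, take $r$ from Lemma 6.2. The triangle inequality and (2) give
$$H^2(p,q)\le2\lambda\|r-p\|_2^2+2\,\mathrm{KL}(r\|q).$$
Apply Lemma 6.1, take expectations, and use $1/N\le\epsilon$. This proves the bound for general $q$, and hence for $\hat q$. For $m<1$, both follow from $H^2\le2$. ∎

### 6.4 Proof of the lower bound in Theorem 3.2

Let $p=u$. We bound the risk below by each of the two terms separately.

**Step 1: the term $\epsilon$.** Take the grid of side $s=1/\lceil2/\epsilon\rceil\in[\epsilon/3,\epsilon/2]$. Let $Q\subset\Omega$ be a grid cube on the face $x_1=0$ that contains a sample. Let $Q'$ be its mirror image across that face, and put $a=\max\{a_i:X_i\in Q\}$.

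Since $Q'\subset B_i$ whenever $X_i\in Q$, we have $\hat q\ge a$ on $Q'$. By (4), the function $\frac1N\sum_{X_i\in Q}r_i$ is at most $a$. It has mass $P_N(Q)$ and is supported in a cube of side $s+2\epsilon\le7s$. Therefore $P_N(Q)\le7^d\int_{Q'}\hat q$. Summing over $Q$,
$$\mathbb EH^2(u,\hat q)\ge\mathbb E\int_{\Omega^c}\hat q\ge7^{-d}s\ge c\epsilon.$$

**Step 2: uncovered points.** The density $\hat q$ vanishes outside $\bigcup B_i$, so
$$\mathbb EH^2(u,\hat q)\ge(1-(2\epsilon)^d)^N\ge\exp(-2^{d+1}m).$$
This finishes the proof if $d\ge3$ or $m\le1$. Assume from now on that $m\ge1$.

For a Borel set $S$, let $\partial_\epsilon S$ be the closed $\epsilon$-neighborhood of its boundary. If two points are within $\epsilon$ and exactly one lies in $S$, then both lie in $\partial_\epsilon S$. Writing $r(S)=\int_Sr$, every reachable $r$ therefore satisfies
$$|P_N(S)-r(S)|\le\min\{P_N(\partial_\epsilon S),\,r(\partial_\epsilon S)\}.\tag{8}$$

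**Step 3: $d=1$.** Put $\ell=Am^2/N$ for a large constant $A$. If $\ell>1/2$, then $m^{-2}\le2A/N\le2A\epsilon$ and Step 1 suffices.

Otherwise, let $I\subset\Omega$ be an interval of length $\ell$. By (3), $\mathbb E|P_N(I)-\ell|\ge c\sqrt A\,m/N\ge5\epsilon$. Also $\mathbb EP_N(\partial_\epsilon I)\le4\epsilon$. By (8), $\mathbb E\int_I|\hat q-1|\ge\epsilon$. Summing over $\lfloor1/\ell\rfloor$ disjoint intervals gives $\mathbb E\|\hat q-u\|_1\ge1/(2Am)$. By (2), the risk is at least $cm^{-2}$.

**Step 4: $d=2$.** We want to apply (F2) in small squares, but the adversary can move mass across their boundaries. The next lemma shows that this gains only a constant factor in distance. It uses the passage from discrepancy bounds to matchings found in Leighton and Shor (1989) and Laczkovich (1992).

**Lemma 6.3.** *Let $Q$ be a square of side $Jt$, where $J$ is a positive integer and $t\ge480\epsilon$. Let $Q^\epsilon$ be its $\epsilon$-neighborhood and $U_Q$ the uniform law on $Q$. If some reachable $r$ satisfies $\int_{Q^\epsilon}|r-1|\le\epsilon t$, then $P_N(Q)>0$ and*
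$$W_\infty\big(P_N(\cdot\mid Q),U_Q\big)\le2t.$$

**Proof.** Partition $Q$ into $J^2$ blocks of side $t$. For a union $S$ of blocks, let $b(S)$ count the block edges on its boundary, and let $b^\circ(S)$ count those not on $\partial Q$.

The $\epsilon$-neighborhood of an edge has area at most $3\epsilon t$. For nonempty $S$, (8) gives
$$\big|P_N(S)-|S|\big|\le3\epsilon t\,b(S)+2\epsilon t\le4\epsilon t\,b(S).$$
Taking $S=Q$, we find that $\kappa=P_N(Q)/|Q|$ satisfies $|\kappa-1|\le16\epsilon/(Jt)\le1/2$. Every row of blocks meeting $S$ contains at least two vertical boundary edges, so $|S|\le Jt^2b(S)/2$. Hence
$$D(S):=\big|P_N(S)-\kappa|S|\big|\le12\epsilon t\,b(S).$$
This also holds for empty $S$, and $D(S)=D(Q\setminus S)$.

We claim that $\min\{b(S),b(Q\setminus S)\}\le5b^\circ(S)$. This is clear if $b^\circ(S)\ge J$, since $\partial Q$ has $4J$ edges. Otherwise, call a row or column *mixed* if it meets both $S$ and $Q\setminus S$. There are at most $b^\circ(S)<J$ mixed lines, so some row and some column are unmixed. Every row crosses every column, so all unmixed lines lie in the same set, say $Q\setminus S$. Each edge of $S$ on $\partial Q$ is then an end of a mixed line. Thus $b(S)\le3b^\circ(S)$, which proves the claim.

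It follows that $D(S)\le60\epsilon t\,b^\circ(S)\le t^2b^\circ(S)/8$. Let $S^+$ consist of $S$ and the blocks of $Q$ sharing an edge with it. Then $|S^+\setminus S|\ge t^2b^\circ(S)/4$. Since $\kappa\ge1/2$,
$$P_N(S)\le\kappa|S^+|\quad\text{for every }S.$$
By the weighted form of Hall's theorem, $P_N|_Q$ can be transported to $\kappa$ times Lebesgue measure on $Q$ using only equal or adjacent blocks. No mass moves farther than $2t$. ∎

For a large constant $A$, put
$$J=\lceil\exp(Am^{2/3})\rceil,\qquad\ell=480J\epsilon,\qquad k=N\ell^2=480^2J^2m.$$
If $3\ell>1$, then $\epsilon\ge c/J$ and Step 1 suffices. Otherwise, place at least $(6\ell)^{-2}$ disjoint squares of side $3\ell$ in $\Omega$, and choose a perfect square $n\in[2k,3k]$.

Inside one of these squares, let $Q$ be the largest concentric open square containing at most $n$ samples. By Chebyshev's inequality, its side lies in $[\ell,2\ell]$ with probability at least $1/2$. Given such a side, $Q$ contains exactly $n$ samples, and they are independent and uniform on $Q$. By (F2), with conditional probability at least $1/2$,
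$$W_\infty\big(P_N(\cdot\mid Q),U_Q\big)\ge c\ell\,\frac{(\log n)^{3/4}}{\sqrt n}\ge c\,\frac{(\log J)^{3/4}}{\sqrt N}\ge cA^{3/4}\epsilon.$$
Fix $A$ so that the right side exceeds $1920\epsilon$.

The side of $Q$ equals $Jt$ with $480\epsilon\le t\le960\epsilon$. On the event above, Lemma 6.3 therefore forces $\int_{Q^\epsilon}|\hat q-1|>480\epsilon^2$. The set $Q^\epsilon$ lies in the surrounding square of side $3\ell$. Summing over these squares gives
$$\mathbb E\|\hat q-u\|_1\ge c\epsilon^2/\ell^2\ge cJ^{-2}.$$
By (2), the risk is at least $cJ^{-4}\ge c\,v_2(Cm)$. ∎

### 6.5 Proof of Theorem 3.3

By (F1), $p$ is reachable with probability at least $1-CN^{-2}$ when $A$ is large. By Bernstein's inequality, the variable $T$ of Lemma 6.1 satisfies $T\le C(\epsilon+\log N/N)\le C\epsilon$ with probability at least $1-N^{-2}$. Apply Lemma 6.1 with $r=p$. ∎

### 6.6 Proof of Theorem 4.1

Partition $\Omega$ into cubes of side $s=1/J$. For each cube $Q$, let $\psi_Q$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Then $\mathrm{TV}(\psi_Q)\le Cs^{d-1}$. For a small constant $a>0$, any collection $\mathcal S$ of $J^{d-1}$ cubes and any signs $\sigma_Q$, we therefore have
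$$u+a\sum_{Q\in\mathcal S}\sigma_Q\psi_Q\in\mathcal P.\tag{9}$$

We use Fano's inequality in the following form. Suppose $M\ge16$ members $p_j$ of $\mathcal P$ are pairwise at squared Hellinger distance at least $\delta$, and $N\,\mathrm{KL}(p_j\|u)\le\frac14\log M$. Then every estimator has risk at least $\delta/8$.

**Lower bound for $d\ge2$.** In (9), take all signs positive and choose one cube from each of the $n=J^{d-1}$ columns. At most $2^nJ^{n/2}$ choices differ from a given one in fewer than $n/2$ columns. Greedy selection thus gives $M\ge(\sqrt J/2)^n$ choices that pairwise differ in at least $n/2$ columns.

These densities have separation $\delta\ge cs$, and $\mathrm{KL}(p_j\|u)\le a^2s$ by (2). Fano's condition holds once $J^d\log J\ge CN$. Taking $J=\lceil C(N/\log N)^{1/d}\rceil$ proves the bound.

**Lower bound for $d=1$.** Use the densities $u+as\sum_Q\sigma_Q\psi_Q\in\mathcal P$, summing over all $J$ intervals. The Varshamov–Gilbert bound gives $e^{cJ}$ sign patterns that pairwise differ in at least $J/8$ places. Here $\delta\ge cs^2$ and $\mathrm{KL}(p_j\|u)\le a^2s^2$. Take $J=\lceil CN^{1/3}\rceil$.

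**Upper bound.** For $d\ne2$, use Corollary 3.2.1. For $d=2$, let $k\ge4$ be a power of two. By (6), the projection of $p\in\mathcal P$ onto the first $k^2$ Haar functions has squared error at most $C/k$.

Take the approximation in (F4), discard the wavelets outside this span, and round its orthonormal coefficients to multiples of $1/k$. The squared error is still at most $C/k$. The coefficients are bounded, so there are at most $\exp(Ck\log k)$ possible outcomes. Moving the centers of this cover into $\mathcal P$ and using (2) gives a Hellinger cover of radius $Ck^{-1/2}$. By (F5), some estimator has risk at most $C(1/k+k\log k/N)$. Take $k\asymp\sqrt{N/\log N}$. ∎

### 6.7 Proof of Theorem 4.2

Use the grid of Section 6.6 with $J=\lfloor N^{1/(d+1)}\rfloor$. Then $Ns^d\ge1$ and
$$s\asymp\frac1{Ns^d}\asymp N^{-1/(d+1)}.$$

**Upper bound.** Let $\nu(x,\cdot)$ be uniform on the grid cube containing $x$. Then $q_\nu$ is a histogram, and (2) and (6) give $R(q_\nu)\le C(s+1/(Ns^d))$.

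**Lower bound.** Fix any $\nu$ and write $R=R(q_\nu)$. Define
$$f_Q(x)=\int\psi_Q(y)\nu(x,y)\,dy,\qquad\theta_Q=s^{-d}\int\psi_Qf_Q.$$
Then $|f_Q|\le1$ and $\theta_Q\le1$.

Let $\mathcal S$ be one of the $J$ layers of cubes perpendicular to the first axis, and let $p_\sigma$ be the density (9). The union $S$ of the layer has $p_\sigma$-mass $s$. From
$$|q-p|\le(\sqrt q-\sqrt p)^2+2\sqrt p\,|\sqrt q-\sqrt p|$$
and Cauchy–Schwarz, data drawn from $p_\sigma$ satisfy $\mathbb E\int_S|q_\nu-p_\sigma|\le R+2\sqrt{Rs}$.

Integrate $p_\sigma-q_\nu$ against $\sum_{Q\in\mathcal S}\sigma_Q\psi_Q$, and average over the data and over independent uniform signs. This gives
$$as^d\sum_{Q\in\mathcal S}(1-\theta_Q)\le R+2\sqrt{Rs}.$$
If the right side exceeds $as/2$, then $R\ge cs$ and we are done. Otherwise $\theta_Q$ has mean at least $1/2$ in every layer, so at least a third of all cubes have $\theta_Q\ge1/4$.

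Now let the data be uniform, and consider such a cube. Since $\int\psi_Q=0$, Cauchy–Schwarz gives $\operatorname{Var}f_Q(X_1)\ge\theta_Q^2s^d\ge s^d/16$. Put
$$W=\frac1N\sum_if_Q(X_i)=\int\psi_Q\,(q_\nu-u).$$
By (3),
$$\mathbb E\int_Q|q_\nu-u|\ge\mathbb E|W|\ge\tfrac12\mathbb E|W-\mathbb EW|\ge c\sqrt{s^d/N}.$$
Summing over these cubes yields $\mathbb E\|q_\nu-u\|_1\ge c(Ns^d)^{-1/2}$. By (2), $R\ge c/(Ns^d)\ge cN^{-1/(d+1)}$. ∎
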